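# Distributed Computation of Betweenness Centrality over One-Way Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study centrality computation in a strongly connected, unweighted directed network of $N$ nodes with distinct identifiers, where messages have $O(\log N)$ bits and travel only in the direction of the links. Existing fast algorithms for betweenness send data against the links. We give a randomized one-way algorithm that, with high probability, returns the betweenness of every node within relative error $\varepsilon$ in $O(N\sqrt{\log N}\,(\varepsilon^{-1}+\log N))$ synchronous rounds. The nodes need to know neither the network size nor their out-neighbors. For $N^{-1/2}\le\varepsilon\le1/60$, we prove that every such algorithm needs $\Omega(N/(\varepsilon\log^2N))$ rounds, even on networks of diameter at most seven. In this range the complexity is therefore $N/\varepsilon$ up to logarithmic factors. In particular, relative error $N^{-1/2}$ takes $N^{3/2+o(1)}$ rounds, whereas $O(N)$ rounds suffice over two-way links. In contrast, the network size, degree and closeness are computed exactly in $O(N)$ one-way rounds.

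**Index Terms.** Directed networks, centrality measures, distributed computation, randomized algorithms, communication complexity.

## I. Introduction

Degree, closeness, betweenness and PageRank are standard ways of ranking the nodes of a network. You, Tempo and Qiu [1] asked how the nodes of a directed network can evaluate these measures through local interactions, with particular attention to the case of unknown network size. Their finite-time algorithm gives closeness on directed graphs. It gives betweenness [2] only on oriented trees, following earlier work on undirected trees [4].

Betweenness on general graphs has since been treated by distributing the algorithm of Brandes [3]. With messages of $O(\log N)$ bits, $O(N)$ rounds give inverse-polynomial relative error, both on undirected graphs [5] and on directed graphs [6], [7]. There are also a distance-vector implementation [8] and an approximation based on sampled sources [9].

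These algorithms use each link in both directions, even when the graph is directed. The reason is structural. Brandes' method counts shortest paths moving away from a source, and then accumulates their contributions moving back. In many networked systems, however, a directed link means that one node hears another and cannot reply. This is the classical unidirectional model [10], which is also used in the control literature on PageRank [11]. To our knowledge, the only method available for betweenness on general networks in this model is to collect the whole graph, which may take order $N^2$ rounds.

Two questions arise. Can the backward pass be avoided? If so, what does its absence cost? We obtain three results for strongly connected, unweighted networks with distinct identifiers.

1. The network size, degree and closeness are computable exactly in $O(N)$ one-way rounds. So is betweenness when shortest paths are unique (Theorem 1).
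2. On every such network, all betweenness values are computable with high probability to relative error $\varepsilon$ in $O(N\sqrt{\log N}(\varepsilon^{-1}+\log N))$ one-way rounds (Theorem 2).
3. This is optimal up to logarithmic factors for $N^{-1/2}\le\varepsilon\le1/60$ (Theorem 3).

The first result follows from known pipelining methods. The other two are the main contribution. They show that, in the stated range, the cost of accuracy is linear in $1/\varepsilon$. This is better than the usual Monte Carlo dependence $1/\varepsilon^2$, and much worse than the logarithmic dependence available with feedback. For $\varepsilon<N^{-1/2}$ we prove a lower bound of $\Omega(N^{3/2}/\log N)$, but we do not determine the complexity.

Section II fixes the model, and Section III treats the exactly computable measures. Section IV develops the betweenness algorithm. Section V proves the lower bound and discusses related techniques. Section VI concludes, and two technical arguments are given in the Appendix.

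**Notation.** The vector $e_u$ is the unit vector of coordinate $u$, and $\mathbf 1$ is the all-ones vector. The norms $\|\cdot\|_1$, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the sum, Euclidean and maximum norms. Relative entropy and mutual information $I(\cdot\,;\cdot)$ use natural logarithms.

## II. Centrality Measures and Communication Model

### A. Centrality Measures

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple directed graph with $N\ge2$ nodes, and put $\mathcal V_s=\mathcal V\setminus\{s\}$. Write $d(s,t)$ for the distance from $s$ to $t$. Let $\sigma(s,t)$ be the number of shortest paths from $s$ to $t$, with $\sigma(s,s)=1$, and let $\sigma(s,t,v)$ count those that contain $v$. The degree, closeness and betweenness of $v$ are
$$
D_v=|\{t:d(v,t)=1\}|,\qquad C_v=\frac1{\sum_t d(v,t)},\qquad
B_v=\sum_{s,t\in\mathcal V_v,\ s\ne t}\frac{\sigma(s,t,v)}{\sigma(s,t)} .
$$
The *predecessors* of $v$ for the source $s$ are the in-neighbors $u$ of $v$ with $d(s,u)=d(s,v)-1$.

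If $B_v>0$, the two neighbors of $v$ on some shortest path are at distance two, and fewer than $N$ shortest paths join them. Hence
$$
B_v=0\quad\text{or}\quad 1/N\le B_v\le N^2. \tag{1}
$$

### B. Communication over One-Way Links

**Assumption 1 (One-Way Network).** The graph is fixed, unweighted and strongly connected. Nodes have distinct identifiers of one *word*, meaning $O(\log N)$ bits. They operate in synchronous rounds. In each round a node may send $O(1)$ words over each outgoing link, and there is no other communication.

In our algorithms, a node initially knows only its identifier and the desired accuracy. It uses private randomness and sends the same message over all its outgoing links. We count rounds in the worst case and do not charge for local computation or memory.

**Definition 1 (Accuracy).** An algorithm is *$\varepsilon$-accurate* if, with probability at least $1-N^{-2}$, every node $v$ outputs a number $\widehat B_v$ with $|\widehat B_v-B_v|\le\varepsilon B_v$.

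The error is relative, so the guarantee also applies to nodes of very small betweenness.

## III. Distributed Computation of Network Size, Degree and Closeness

### A. Distances with Unknown Network Size

We use the schedule of Pontecorvi and Ramachandran [6], which refines that of Lenzen and Peleg [12]. Consider jobs $j=1,\dots,J$ with sources $s_j$, not necessarily distinct. Let $\rho_v(j)$ be the lexicographic rank of $(d(s_j,v),j)$ among these $J$ pairs, and set
$$
\tau_v(j)=d(s_j,v)+\rho_v(j)<N+J .
$$
For fixed $v$, these times increase strictly with the rank. Moreover,
$$
\tau_u(j)<\tau_v(j)\quad\text{if $u$ is a predecessor of $v$ for $s_j$.} \tag{2}
$$
Indeed, $d(s_i,v)\le d(s_i,u)+1$ for all $i$, with equality for $i=j$. Every job that precedes $j$ at $u$ therefore precedes it at $v$, so $\rho_u(j)\le\rho_v(j)$.

**Lemma 1 (Size and Incoming Distances).** Under Assumption 1, after $2N$ rounds every node $v$ knows $N$, all identifiers, and $d(s,v)$ for all $s$.

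*Proof.* Take one job per source, ordered by identifier. Node $v$ keeps a sorted list of pairs (distance, source), initially containing only $(0,v)$. In round $i$ it sends the entry whose distance plus position equals $i$, if there is one. On receiving $(a,s)$, it stores $(a+1,s)$, keeping only the smallest distance for each source. Stored distances are never below the true ones.

We show by induction that in round $i$ node $v$ sends exactly the correct pair with $\tau_v=i$, if such a pair exists. By (2) and the induction hypothesis, all correct pairs with $\tau_v\le i$ are stored at the start of that round. They form an initial segment of the list. At any later position, the stored distance is at least the true distance of the same rank, so distance plus position exceeds $i$. This proves the claim.

The $\ell$-th smallest distance to $v$ is at most $\ell-1$. For $\ell\le N$, the first $\ell$ entries are thus present and correct at the start of round $2\ell-1$. Each node stops at the first $\ell$ for which it has fewer than $\ell$ entries at that time. This happens at $\ell=N+1$ for all nodes. ∎

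### B. Communication Primitives

A *wave* from $s$ is a computation in which every node sends one message. That message may depend on the node's local data, its random choices, and the messages of its predecessors for $s$.

**Lemma 2 (Waves, Publication and Summation).** After the procedure of Lemma 1, the following hold.

(a) A commonly known list of $J$ waves with messages of $k$ words can be executed in $O(k(N+J))$ rounds.

(b) Any $J$ words held at arbitrary nodes can be made known to all nodes in $O(N+J)$ rounds.

(c) If every node holds a vector of $J$ numbers, their sum can be made known to all nodes in $O(N+J)$ rounds, provided each partial sum is represented by $O(1)$ words.

*Proof.* (a) Divide time into slots of $O(k)$ rounds. Node $v$ serves job $j$ in slot $\tau_v(j)$ and attaches $j$, its identifier and $d(s_j,v)$. Receivers can then recognize their predecessors, and (2) shows that all required messages arrive in time.

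(b) One wave per node announces how many words that node holds. This defines a common list of $J$ further waves, each of which carries one word.

(c) Run one wave per source $s$. Nodes at distance one send their own identifiers, and more distant nodes repeat the message of one predecessor. Every node $t$ then knows, for each $s\ne t$, the second node $\mathrm{next}_t(s)$ of some shortest path from $s$ to $t$.

The node with the smallest identifier, called the root, publishes its table. The table defines a spanning tree directed toward the root. A node of depth $h$ sends the $j$-th partial sum of its subtree in round $j+N-h$, one round after its children. The root publishes the totals. ∎

### C. Exact Computation

**Theorem 1 (Exact Measures).** Under Assumption 1, $N$ and all degree and closeness centralities can be computed exactly and deterministically in $O(N)$ rounds. The same holds for betweenness if all shortest paths are unique.

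*Proof.* By Lemma 1, node $t$ knows its contribution to $D_s$ and to $1/C_s$ for every $s$. If shortest paths are unique, the table $\mathrm{next}_t$ describes all those that end at $t$. Node $t$ then also knows its contribution to every $B_v$. Apply Lemma 2(c). ∎

Once $N$ and the degrees are known, the power iteration for PageRank also runs along the links. Of the four measures in [1], only betweenness needs a new approach.

## IV. Distributed Computation of Betweenness

In this section a real number is treated as one word. Appendix B justifies this convention.

### A. Matrix Reformulation

One wave per source computes $\sigma(s,u)$ at $u$ by adding the values of the predecessors. Define a matrix indexed by $\mathcal V_s$ through
$$
P_s(u,u')=\begin{cases}\sigma(s,u')/\sigma(s,u)&\text{if $u'$ is a predecessor of $u$ for $s$,}\\0&\text{otherwise.}\end{cases}
$$
Node $u$ knows row $u$. The matrix is nilpotent, so we may set
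$$
G_s=P_s+P_s^2+\cdots,\qquad \delta_s(v)=\sum_{t\in\mathcal V_s}G_s(t,v).
$$

Along a chain of predecessors from $t$ to $v$, the entries of $P_s$ multiply to $\sigma(s,v)/\sigma(s,t)$. Each such chain, reversed, is the final segment of exactly $\sigma(s,v)$ shortest paths from $s$ to $t$. Hence $G_s(t,v)=\sigma(s,t,v)/\sigma(s,t)$ for $t\ne v$, and $G_s(v,v)=0$. It follows that
$$
B_v=\sum_{s\ne v}\delta_s(v). \tag{3}
$$

The numbers $\delta_s(v)$ are the dependencies of [3]. A wave multiplies a vector by $G_s$, whereas $\delta_s=G_s^T\mathbf 1$ involves the transpose. Our algorithm never computes the dependencies. It only samples from distributions in which they appear as weights.

### B. Sparse Summaries and Flat Residuals

Let each node $v$ hold a weight $w_v>0$, and put $\beta_v=w_vB_v$. Fix an integer $k\ge1$.

For a nonnegative vector $f\in\mathbb R^{\mathcal V}$, let $\lambda$ be its $(k+1)$-th largest entry, with $\lambda=0$ if $k\ge N$. We *split* $f$ as
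$$
f=z+r,\qquad r_v=\min\{f_v,\lambda\}.
$$
The summary $z$ is nonnegative and has at most $k$ nonzero entries. If $\lambda>0$, at least $k+1$ entries of the residual $r$ equal $\lambda$. In all cases,
$$
\|r\|_\infty\le\|r\|_1/k. \tag{4}
$$

For each source $s$, run the following wave. Node $u\ne s$ forms the vector
$$
y_s(u)=\sum_{u'\in\mathcal V_s}P_s(u,u')\,z_s(u')
$$
and splits
$$
y_s(u)+w_ue_u=z_s(u)+r_s(u). \tag{5}
$$
It sends $z_s(u)$, which takes $O(k)$ words, and stores $y_s(u)$ and $r_s(u)$. The next identity accounts exactly for what is not forwarded.

**Lemma 3 (Residual Identity).** With sums over all pairs $s\neq u$,
$$
\beta=\sum_{s,u}y_s(u)+\sum_{s,u}\delta_s(u)\,r_s(u). \tag{6}
$$

*Proof.* Fix $s$. Let $Y,Z,R,W$ be the matrices whose rows, indexed by $u\in\mathcal V_s$, are $y_s(u)$, $z_s(u)$, $r_s(u)$ and $w_ue_u$. Then $Y=P_sZ$ and $Y+W=Z+R$. Hence $Z=(I-P_s)^{-1}(W-R)$ and $Y=G_s(W-R)$. Adding the rows gives
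$$
\sum_u y_s(u)+\sum_u\delta_s(u)r_s(u)=\sum_u\delta_s(u)w_ue_u .
$$
Sum over $s$ and use (3). ∎

### C. Randomization

The first sum in (6) is obtained by Lemma 2(c). We estimate the second by sampling.

**Lemma 4 (Sampling Without Feedback).** Suppose that each node $u$ knows numbers $g_s(u)\ge0$ for $s\ne u$, and let $\Phi=\sum_{s,u}\delta_s(u)g_s(u)$. In $O(N+J)$ rounds the network can publish $\Phi$ and, if $\Phi>0$, a list of $J$ independent pairs with distribution $\delta_s(u)g_s(u)/\Phi$.

*Proof.* One wave per source solves $h_s=g_s+P_sh_s$. It also gives node $t$ the entry $\bar h_s(t)$ of $\bar h_s=P_sh_s=G_sg_s$. Every $t$ publishes $\sum_s\bar h_s(t)$, and these numbers add up to $\Phi$.

For each sample, the root draws $t$ in proportion to these numbers and publishes it. Node $t$ draws $s$ in proportion to $\bar h_s(t)$ and publishes it. Thus $(s,t)$ has probability $\bar h_s(t)/\Phi$.

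Next run a wave from $s$ with fresh randomness. A node $u$ with $h_s(u)>0$ sends its own identifier with probability $g_s(u)/h_s(u)$. With probability $P_s(u,u')h_s(u')/h_s(u)$, it repeats the identifier sent by $u'$. Other nodes send an empty message. For fixed $v$, the numbers $X(u)=h_s(u)\,\mathbb P\{u\text{ sends }v\}$ satisfy
$$
X=g_s(v)e_v+P_sX,\qquad\text{so that}\qquad P_sX=g_s(v)\,G_se_v .
$$

Finally, $t$ chooses $u'$ with probability $P_s(t,u')h_s(u')/\bar h_s(t)$ and publishes the identifier sent by $u'$. Given $(s,t)$, this is $v$ with probability $G_s(t,v)g_s(v)/\bar h_s(t)$. Summing over $t$ gives the required distribution of $(s,v)$.

Each step is performed for all $J$ samples together, so Lemma 2 gives the round bound. ∎

> **Algorithm 1: One estimation pass, with weights $w$ and parameter $k$**
>
> 1. Run the waves (5), one per source.
> 2. Apply Lemma 4 with $g_s(u)=\|r_s(u)\|_1$ and $J=Nk$. This gives $\Phi$ and pairs $(s_j,u_j)$.
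> 3. Use Lemma 2(c) to compute
> $$\widehat\beta=\sum_{s,u}y_s(u)+\frac{\Phi}{J}\sum_{j=1}^J\frac{r_{s_j}(u_j)}{\|r_{s_j}(u_j)\|_1}.$$
> Omit the second term if $\Phi=0$.

In Step 3, each node first adds up the vectors that it holds. A single summation of length $N$ therefore suffices.

**Lemma 5 (Accuracy of One Pass).** Algorithm 1 takes $O(Nk)$ rounds. If $\|\beta\|_\infty\le1$, then for every $v$ and $0<\eta\le1$,
$$
\mathbb P\{|\widehat\beta_v-\beta_v|\ge\eta\}\le2\exp(-\eta^2k^2/3).
$$
If $\beta_v=0$, then $\widehat\beta_v=0$ with probability one.

*Proof.* The round bound follows from Lemmas 2 and 4. By (6) and Lemma 4, $\mathbb E\widehat\beta=\beta$. Since $\widehat\beta$ is nonnegative, the last assertion follows.

All terms in (6) are nonnegative, so $\Phi\le\|\beta\|_1\le N$. By (4), the $v$-th coordinate of each of the $J$ independent summands lies between $0$ and $\Phi/(Jk)\le k^{-2}$. Their sum has mean at most one, and hence variance at most $k^{-2}$. Bernstein's inequality bounds the probability in question by
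$$
2\exp\Big(-\frac{\eta^2}{2k^{-2}(1+\eta/3)}\Big)\le2\exp(-\eta^2k^2/3).\qquad∎
$$

**Remark 1 (Gain over Monte Carlo).** Sampling individual nodes of shortest paths would call for order $N/\eta^2$ samples. Here every sample selects a residual that is spread over at least $k$ coordinates. Thus $Nk$ samples have the effect of $Nk^2$ ordinary ones, while the summaries also cost only $O(Nk)$ rounds.

### D. Accuracy Analysis

To turn additive error into relative error, the weights must be close to $1/B_v$. They are found by repeated doubling. Put $k(\eta)=\lceil6\sqrt{\ln N}/\eta\rceil$.

> **Algorithm 2: Betweenness over one-way links with unknown network size**
>
> 1. Compute $N$, the distances and the path counts. Set $w_v=N^{-2}$ for all $v$.
> 2. Repeat $\lceil3\log_2N\rceil$ times: run Algorithm 1 with $k(1/8)$, and double $w_v$ at every node with $\widehat\beta_v<3/8$.
> 3. Run Algorithm 1 with $k(\varepsilon/4)$. Node $v$ outputs $\widehat B_v=\widehat\beta_v/w_v$.

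**Theorem 2 (Upper Bound).** Under Assumption 1, for every $0<\varepsilon<1$ there is an $\varepsilon$-accurate algorithm for betweenness that takes
$$
O\big(N\sqrt{\log N}\,(\varepsilon^{-1}+\log N)\big)
$$
rounds. It requires no prior knowledge of $N$ or of out-neighbors.

*Proof.* If $\varepsilon<1/N$, every node publishes its incoming links. This takes $O(N^2)=O(N/\varepsilon)$ rounds and determines $B$ exactly. Otherwise run Algorithm 2, whose round bound follows from Lemma 5.

Call a pass successful if all its errors are smaller than its parameter $\eta$. Given any history for which $\|\beta\|_\infty\le1$, a pass fails with probability at most $2N^{-11}$.

The condition $\|\beta\|_\infty\le1$ holds initially by (1). A successful pass in Step 2 preserves it, because $w_v$ is doubled only if $\beta_v<1/2$. By a union bound, all passes succeed with probability at least $1-N^{-2}$.

Assume that they do, and let $B_v>0$. Initially $\beta_v\ge N^{-3}$ by (1). This number never decreases, and it is doubled whenever it is below $1/4$. Hence $\beta_v\ge1/4$ after Step 2. The last pass gives
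$$
|\widehat\beta_v-\beta_v|<\varepsilon/4\le\varepsilon\beta_v .
$$
If $B_v=0$, the output is zero by Lemma 5. ∎

**Remark 2 (Operation Without a Clock).** Suppose that links are reliable and each node knows its in-degree. A node can number its messages, including empty ones, and start a round once all messages of the previous round have arrived. This standard local synchronization [21] needs neither a clock nor a reverse link.

## V. Lower Bound for Betweenness

### A. Statement and Key Lemma

**Theorem 3 (Lower Bound).** There is an absolute constant $c>0$ with the following property. Let $N^{-1/2}\le\varepsilon\le1/60$, and suppose that each link carries $b$ bits per round in its own direction. Every algorithm that is $\varepsilon$-accurate on all strongly connected $N$-node networks of diameter at most seven needs at least
$$
\frac{cN}{b\,\varepsilon\,(1+\varepsilon\log N)}
$$
rounds. This holds even if the nodes know $N$ and all their in- and out-neighbors, share random bits, and send different messages over different links.

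An algorithm that is accurate for one value of $\varepsilon$ is accurate for all larger values. Theorems 2 and 3 therefore give the following.

**Corollary 1 (Complexity of Betweenness).** Under Assumption 1, for $N^{-1/2}\le\varepsilon\le1/60$ the round complexity of $\varepsilon$-accurate betweenness is $N/\varepsilon$ up to logarithmic factors. For $\varepsilon\le N^{-1/2}$ it is $\Omega(N^{3/2}/\log N)$.

**Remark 3 (Constant Success Probability).** If each node is accurate with probability only $2/3$, taking medians of $O(\log N)$ runs meets Definition 1. Theorem 3 thus covers such algorithms at the cost of one further logarithm.

The proof uses the following lemma, which is established in Appendix A.

**Lemma 6 (Unpredictability of Inner Products).** Let $m$ and $x$ be random vectors in $\{-1,1\}^\kappa$ whose laws have relative entropies $K_m$ and $K_x$ with respect to the uniform law. If $\zeta$ is a real random variable and $(m,\zeta)$ is independent of $x$, then
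$$
\mathbb E\,(m^Tx-\zeta)^2\ \ge\ \frac{\kappa}{16}-\sqrt{\frac{\kappa K_m}{2}}-\sqrt{\frac{\kappa K_x}{2}} .
$$

### B. A Family of Networks

The hypothesis of Theorem 3 forces $N\ge3600$. Set
$$
k=\Big\lfloor\frac1{60\varepsilon}\Big\rfloor,\quad \kappa=k^2,\quad q=\Big\lfloor\frac N{5\kappa}\Big\rfloor,\quad n=q\kappa,\quad L=\lceil\log_2(qk)\rceil .
$$
Then $k\ge1/(120\varepsilon)$, $\kappa\le N/3600$, $N/6\le n\le N/5$ and $L\le\log_2N$.

Below, $a$ ranges over $1,\dots,q$, and $p,\ell,i,j$ range over $1,\dots,k$. Give the pairs $(a,i)$ distinct binary codes of length $L$. The network depends on two families of sign vectors in $\{-1,1\}^\kappa$, with coordinates indexed by $(i,j)$:

- the $n$ vectors $m_{p,a,\ell}$, denoted together by $M$;
- the $kq$ vectors $x_{p,a}$, denoted together by $X$.

The *upstream* nodes are the sources $s_{a,i,j}$, the middle nodes $v^+_{p,a,\ell}$ and $v^-_{p,a,\ell}$, a node $o$, and $2k+2L$ gates. The gates are $\alpha_p$, $\varphi_j$ and $\psi_{h,\theta}$, where $1\le h\le L$ and $\theta\in\{0,1\}$. The *downstream* nodes are a primed copy of each gate, the targets $t_{p,a,i}$, and a node $o'$. The links are as follows.

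1. For all $p$ and $\ell$, the source $s_{a,i,j}$ points to $v^+_{p,a,\ell}$ or to $v^-_{p,a,\ell}$, according to the sign of $m_{p,a,\ell}(i,j)$. Both middle nodes point to $\alpha_p$.
2. Each gate points to its copy, and $\alpha'_p$ points to all targets $t_{p,a,i}$.
3. The source $s_{a,i,j}$ points to $\varphi_j$. The copy $\varphi'_j$ points to $t_{p,a,i}$ exactly when $x_{p,a}(i,j)=-1$.
4. If bit $h$ of the code of $(a,i)$ is $\theta$, then every $s_{a,i,j}$ points to $\psi_{h,\theta}$, and $\psi'_{h,1-\theta}$ points to every $t_{p,a,i}$.
5. All other downstream nodes point to $o'$. The node $o'$ points to $o$, and $o$ points to all other upstream nodes.

This uses $4n+4k+4L+2\le N$ nodes. The remaining nodes are placed upstream and joined only to $o$, in both directions. Identifiers do not depend on $M$ or $X$.

Every node reaches $o$ in at most four steps and is reached from $o$ in at most three. The network is thus strongly connected, with diameter at most seven. Exactly $2k+2L$ links lead from the upstream part to the downstream part, and only one link leads back.

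**Lemma 7 (Encoding of Inner Products).** Fix $(p,a,\ell)$. Write $m=m_{p,a,\ell}$ and $x=x_{p,a}$, and let $B^\pm$ be the betweenness of $v^\pm_{p,a,\ell}$. Then
$$
2k(B^+-B^-)=5\,m^T\mathbf 1+m^Tx,\qquad B^++B^-\le3k. \tag{7}
$$

*Proof.* Let $v$ be one of the two middle nodes, and consider a shortest path with $v$ in its interior. The node after $v$ is $\alpha_p$. Since $o$ points directly to $\alpha_p$, the path cannot visit $o$ before $v$. The only in-neighbor of a source is $o$. The path therefore starts at a source $s=s_{a,i,j}$ that points to $v$.

The path cannot reach $o'$, because $s\to\varphi_j\to\varphi'_j\to o'$ is shorter than any route through $v$. So it ends at $\alpha_p$, at $\alpha'_p$, or at a target $t_{p,a',i'}$.

For each of $\alpha_p$ and $\alpha_p'$, there are $k$ shortest paths from $s$, and exactly one passes through $v$. These two endpoints together contribute $2/k$.

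The route through $v$ to $t_{p,a',i'}$ has length four. If $(a',i')\ne(a,i)$, the two codes differ in some bit, and rule 4 gives a path of length three. If $(a',i')=(a,i)$, rule 4 gives no such path, and rule 3 gives one exactly when $x(i,j)=-1$. In the remaining case, any route that does not enter the target from $\alpha'_p$ passes through $o$ and is longer than four. There are then $k$ shortest paths, and one of them passes through $v$. Consequently,
$$
B^\pm=\frac1k\sum_{(i,j):\,m(i,j)=\pm1}\Big(2+\frac{1+x(i,j)}2\Big),
$$
which implies (7). ∎

### C. Proof of Theorem 3

Choose all signs independently and uniformly, and run an $\varepsilon$-accurate algorithm that takes $T$ rounds. Let $\Pi$ consist of all random bits of the algorithm and all messages exchanged between the two parts.

The initial knowledge of the upstream nodes depends only on $M$, and that of the downstream nodes only on $X$. The inputs compatible with a given value of $\Pi$ therefore form a product set. Hence $M$ and $X$ are independent given $\Pi$.

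Given $X$ and the random bits, the transcript is determined by the messages sent downstream. Since $M$ is independent of $X$ and the random bits, $I(M;\Pi)$ is at most the total length of those messages. The same argument applies in the other direction, so
$$
I(M;\Pi)\le(2k+2L)\,bT,\qquad I(X;\Pi)\le bT. \tag{8}
$$

The upstream outputs are functions of $(M,\Pi)$. For each $(p,a,\ell)$, let $\zeta$ be the number $2k(\widehat B^+-\widehat B^-)-5m^T\mathbf 1$, truncated to $[-\kappa,\kappa]$. When the algorithm succeeds, (7) gives $|\zeta-m^Tx|\le6\varepsilon k^2\le k/10$. Thus
$$
\mathbb E(\zeta-m^Tx)^2\le\frac\kappa{100}+\frac{4\kappa^2}{N^2}\le\frac\kappa{50}. \tag{9}
$$

Now apply Lemma 6 conditionally on $\Pi$. The conditional relative entropies have means $I(m;\Pi)$ and $I(x;\Pi)$. Jensen's inequality gives
$$
\mathbb E(\zeta-m^Tx)^2\ge\frac\kappa{16}-\sqrt{\frac{\kappa I(m;\Pi)}2}-\sqrt{\frac{\kappa I(x;\Pi)}2}. \tag{10}
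$$

Suppose that $(2k+2L)bT\le2^{-11}n\kappa$. Then also $bT\le2^{-11}nk=2^{-11}kq\kappa$. Mutual information is superadditive over independent inputs. By (8), the averages of $I(m_{p,a,\ell};\Pi)$ and of $I(x_{p,a};\Pi)$ over $(p,a,\ell)$ are therefore both at most $2^{-11}\kappa$.

Averaging (10) and using Jensen's inequality again gives a mean square error of at least
$$
\frac\kappa{16}-\frac\kappa{64}-\frac\kappa{64}=\frac\kappa{32}.
$$
This contradicts (9). We conclude that
$$
T>\frac{nk}{2^{12}\,b\,(1+L/k)} .
$$
The bounds on $n$, $k$ and $L$ complete the proof. ∎

### D. Relations to the State of the Art

The algorithms of [5]–[7] are the closest earlier results. Corollary 1 shows that their use of reverse links is necessary to obtain linear time at inverse-polynomial accuracy. Theorem 2 shows that, for constant relative error, reverse links save at most logarithmic factors over a linear running time. The earlier lower bound $\Omega(N/\log N)$ of [5] concerns two-way links and does not grow with the accuracy.

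Several ingredients have known origins. The splitting rule in Section IV-B is the merge step [14] for Misra–Gries summaries [13]. Combining a deterministic estimate with sampled residuals is the idea behind bidirectional estimators of personalized PageRank [15]. The additional points here are that the discarded vectors are flat, and that they can be sampled with the correct weights using forward messages alone.

The lower bound is an asymmetric communication argument in the sense of [16], and rule 4 is a version of the bit gadget of [17]. Lemma 6 is an entropy form of the anticoncentration principle used for the gap-Hamming problem [18], [19].

## VI. Conclusion

We have studied centrality computation when short messages can only follow the links of a strongly connected, unweighted network. Size, degree and closeness are computable exactly in linear time. Betweenness with relative error $N^{-1/2}\le\varepsilon\le1/60$ takes $N/\varepsilon$ rounds up to logarithmic factors, whether or not the nodes know the network size. For smaller errors, our bounds leave a gap between $N^{3/2}$ and $\min\{N/\varepsilon,N^2\}$, again up to logarithms. Closing this gap and finding a deterministic counterpart of Theorem 2 remain open.

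## Appendix

### A. Proof of Lemma 6

We use Marton's transportation inequality [20]. It states that if a random vector $y\in\{-1,1\}^\kappa$ has relative entropy $K$ with respect to the uniform law, then it can be coupled with a uniform vector $u$ so that their expected Hamming distance is at most $\sqrt{\kappa K/2}$. Under this coupling,
$$
\mathbb E\|u-y\|^2\le4\sqrt{\kappa K/2}.
$$

Let $\Sigma_y$ be the covariance matrix of $y$. Let $Q_y$ be the orthogonal projection onto the span of its eigenvectors with eigenvalues below $1/4$, and let $\nu_y$ be the rank of $Q_y$. The vector $u$ has mean zero and identity covariance, and
$$
u=(y-\mathbb Ey)+\big(u-y-\mathbb E(u-y)\big).
$$
Applying $Q_y$ and the triangle inequality in $L^2$ gives
$$
\sqrt{\nu_y}\le\tfrac12\sqrt{\nu_y}+\big(\mathbb E\|u-y\|^2\big)^{1/2}.
$$
Hence $\nu_y\le16\sqrt{\kappa K/2}$. Also, $\Sigma_y-\frac14(I-Q_y)$ is positive semidefinite.

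Apply these facts to $m$ and to $x$. Since $(m,\zeta)$ is independent of $x$,
$$
\begin{aligned}
\mathbb E(m^Tx-\zeta)^2&\ge\mathbb E\,m^T\Sigma_xm\ \ge\ \operatorname{tr}(\Sigma_x\Sigma_m)\\
&\ge\tfrac1{16}\operatorname{tr}\big((I-Q_x)(I-Q_m)\big)\ \ge\ \tfrac1{16}(\kappa-\nu_x-\nu_m).
\end{aligned}
$$
Substituting the bounds on the two ranks proves the lemma. ∎

### B. Finite Precision in Theorem 2

Algorithm 2 is used only for $\varepsilon\ge1/N$, so every pass has $\eta\ge1/(4N)$. Let $\xi=N^{-C}$ for a sufficiently large constant $C$. Entries of the summaries are rounded down to multiples of $\xi$. All other real numbers are sent in floating point with relative error at most $\xi$, and zero is sent exactly.

Summary entries are at most $\max_vw_v\le2N$. All other nonzero numbers lie between $2^{-\mathrm{poly}(N)}$ and $2^{\mathrm{poly}(N)}$. Each transmitted number therefore occupies $O(\log N)$ bits. Rounding has three effects.

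1. Each node forms its row of $P_s$ by normalizing the path counts received from its predecessors. Chains have fewer than $N$ links. Entries of $P_s$ thus change by factors $1+O(N\xi)$, and entries of $G_s$ and $\beta$ by factors $1+O(N^2\xi)$. Lemmas 3 and 4 apply to these perturbed quantities, since their proofs use only that $P_s$ is nonnegative and supported on predecessors.
2. Rounding a summary down adds to (5) a further nonnegative residual with entries at most $\xi$. The algorithm ignores it. By (6), the total loss is $O(N^3\xi)$ in each coordinate.
3. In Lemma 4, nodes normalize their sampling probabilities using the values that they actually received. The product along a chain then telescopes up to a factor $1+O(N\xi)$. The same relative bound holds for $\Phi$ and for the final summation.

Before the final summation is rounded, $\widehat\beta_v$ is thus still a constant plus a sum of independent nonnegative terms. Each term is at most $(1+O(N^2\xi))k^{-2}$, and the mean is within $O(N^3\xi)$ of $\beta_v$. Coordinates with $B_v=0$ remain zero.

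Choose $C$ so that the rounding errors total at most $\eta/2$, and replace $k(\eta)$ by $4k(\eta)$. Bernstein's inequality with deviation $\eta/2$ then gives the failure probability used in the proof of Theorem 2. The number of rounds changes only by a constant factor. ∎
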